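# Likelihood versus Contrastive Learning in Nonlinear ICA: A Gap of One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA with an auxiliary variable can be estimated by training a classifier to predict that variable, or by fitting the full generative model, as the identifiable VAE does. We ask whether the second approach needs fewer samples. We determine the minimax squared error of both, for $n$ sources, $N$ samples and a noiseless unmixing function with $\beta$ square-integrable derivatives. For variance-modulated Gaussian sources, and whenever two or more sufficient statistics have nondegenerate critical points, classification has rate $N^{-2\beta/(2\beta+n+1)}$. The likelihood has rate $(\log^2N/N)^{2\beta/(2\beta+n)}$, and the logarithms are necessary. Classification thus behaves as if the data had one more dimension. Without critical points the exponents agree, but the likelihood raises the effective sample size from $N\tau_1^2$ to $N\tau_1\tau_2$, where $\tau_1\le\tau_2$ are the two weakest modulation strengths. One Fisher scoring step from a classification solution, followed by local averaging, attains the optimal rate.

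## 1 INTRODUCTION

Independent sources cannot be recovered from the distribution of a general nonlinear mixture (Hyvärinen and Pajunen, 1999). They can be recovered when their distributions change with an observed label. The first methods to exploit this, time-contrastive learning (TCL) and its generalization, learn to predict the label from the data (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Khemakhem et al. (2020) proposed instead to fit a generative model, the iVAE. They list access to the likelihood among its advantages, and report simulations in which it does better than TCL.

It is not clear that the likelihood should help. It is the product of the classification likelihood and the marginal density of the data, and the marginal density is precisely the part that fails to identify the sources. Identifiability theory cannot decide the matter, because it assumes infinite data.

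We therefore ask how many samples the marginal density is worth. The answer turns on an assumption that Khemakhem et al. introduced for another purpose. With one sufficient statistic per source, their Theorem 3 removes the linear indeterminacy by requiring each statistic to be non-monotonic. A smooth non-monotonic function has a critical point, and near that point the label says almost nothing about the source.

We show that these critical points change the exponent of the convergence rate for classification. The likelihood repairs the loss up to logarithms. The reason is conservation of probability mass: an error in one source must either change the marginal density or be compensated by an error in another source, which the label can detect. We prove matching upper and lower bounds for both approaches. To our knowledge, this is the first separation of their rates in nonlinear ICA.

## 2 TWO WAYS OF ESTIMATING THE SAME MODEL

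### 2.1 The model

Let the label $u\in\{1,\dots,M\}$ have probabilities $\pi(u)>0$. The sources $z\in\mathbb R^n$ and the observation $x\in\mathbb R^n$ follow

$$p(z\mid u)=\prod_{j=1}^n\frac{Q_j(z_j)}{Z_j(u)}\exp\big[\tau_j\,\lambda_j(u)\cdot T_j(z_j)\big],\qquad x=f(z),\tag{1}$$

where $T_j$ and $\lambda_j$ take values in $\mathbb R^k$. This is the noiseless iVAE model, the setting in which Khemakhem et al. compare with TCL. The strengths $\tau_j\in(0,1]$ could be absorbed into $\lambda_j$. We keep them to follow the effect of weak modulation.

We take the prior as known until Section 4.3, and estimate $g=f^{-1}$. Fix a cube $D=[-R,R]^n$ and $L>1$, and let

$$\mathcal G=\big\{g:\ g(x)=x\text{ outside }D,\ \ \|g-\mathrm{id}\|_{H^\beta(\mathbb R^n)}\le L,\ \ \det\nabla g\ge1/L\big\}.$$

Here $H^\beta$ is the usual Sobolev space. The boundary condition fixes the order and signs of the sources and avoids estimation in the tails. Both $R$ and $L$ may be large. The loss is $\|\hat g-g\|^2$, where $\|\cdot\|$ is the $L^2$ norm. It is equivalent to the mean squared error of the recovered sources.

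### 2.2 Likelihood and classification

Write the joint density of sources and label as $q(z,u)=\bar p(z)\,p(u\mid z)$. One observation has density

$$\bar p_g(x)\;p(u\mid g(x)),\qquad\text{where }\ \bar p_g(x)=\bar p(g(x))\det\nabla g(x).\tag{2}$$

For $N$ independent observations from (2), define

$$\mathcal R_N^{\rm lik}=\inf_{\hat g}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat g-g\|^2 .$$

TCL models only the second factor of (2). Its population solution is unchanged if the inputs are reweighted while the law of the label given the input is kept. We use this invariance to define the classification problem. Let $x$ have any probability density $r\bar p_g$ with $1/2\le r\le2$, let $u\sim p(\cdot\mid g(x))$, and define

$$\mathcal R_N^{\rm cl}=\inf_{\hat g}\ \sup_{g\in\mathcal G,\ r}\ \mathbb E\|\hat g-g\|^2 .$$

A lower bound on $\mathcal R_N^{\rm cl}$ applies to every guarantee that depends on the input density only through upper and lower bounds on it. Our proof uses weights $r$ that tend to $1$ uniformly.

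### 2.3 Folds

**Definition 1.** A *fold* of source $j$ is a point of $(-R,R)$ at which $T_j'$ vanishes. A source is *folded* if it has a fold.

A variance-modulated Gaussian has $T_j(z)=z^2$ and a fold at $0$. For $k=1$, every smooth non-monotonic statistic is folded once $R$ is large enough. A Gaussian with modulated mean and variance has $T_j(z)=(z,z^2)$ and is not folded.

## 3 AN ESTIMATOR BASED ON THE LIKELIHOOD

### 3.1 Fisher information

Let $\mathcal H$ be the space of $H^\beta$ vector fields that vanish outside $D$. If the unmixing function is $\mathrm{id}+v$, the density of the data is

$$q_v(w,u)=q(w+v(w),u)\det(I+\nabla v(w)).$$

The score at the identity in direction $v$ is $s_v=\operatorname{div}(qv)/q$, and the Fisher information is $\mathcal I(v,v')=\mathbb E_q[s_vs_{v'}]$. Up to constant factors (Lemma 1),

$$\mathcal I(v,v)\ \asymp\ \sum_j\big\|\tau_j|T_j'|\,v_j\big\|^2+\big\|\operatorname{div}(\bar p\,v)\big\|^2 .\tag{3}$$

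The sum comes from the labels. The last term comes from the marginal density.

### 3.2 Definition of the estimator

Split the sample into two halves.

1. On the first half, minimize the cross-entropy $-\sum_i\log p(u_i\mid g(x_i))$ over a finite net of $\mathcal G$, specified in Lemma 4. Call the result $g_0$.
2. On the second half, put $w_i=g_0(x_i)$ and let $\mathbb P$ denote the average over the pairs $(w_i,u_i)$. Take one Fisher scoring step on the log-likelihood:
$$\hat v=\arg\max_{v\in\mathcal H}\Big\{\mathbb Ps_v-\tfrac12\mathcal I(v,v)-\tfrac1{2N^2}\|v\|_{H^\beta}^2\Big\}.\tag{4}$$
3. Apply a local polynomial average $\Pi$ at scale $h$, defined in Supplementary Material A.2. Return an element of $\mathcal G$ nearest in $L^2$ to $g_0+(\Pi\hat v)\circ g_0$.

### 3.3 Interpretation

We give an informal account before the theorems. Let $t_j=\tau_j|T_j'(z_j)|$ be the local sensitivity of the label to source $j$. A classifier estimates a local average of $v_1$ with variance proportional to $1/t_1^2$.

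By (3), an error that is hard for the likelihood to detect must nearly conserve mass. It therefore circulates in a plane, say that of $z_1$ and $z_2$. If $t_1<t_2$, the least visible circulation is stretched along $z_1$ by the factor $t_2/t_1$. It then covers more samples by the same factor, and the variance falls to $1/(t_1t_2)$.

Near a fold, $t_1$ vanishes linearly. Integrating down to distance $h$ from the fold gives a factor $1/h$ for $1/t_1^2$, but only $\log(1/h)$ for $1/t_1$.

## 4 MINIMAX THEORY

We now state the results. Their proofs are in Supplementary Material B.

**Notations.** We write $A\lesssim B$ if $A\le CB$ for a constant that depends on neither $N$ nor $\tau=(\tau_1,\dots,\tau_n)$, and $A\asymp B$ if this holds in both directions. A subscript, as in $\lesssim_\tau$, allows dependence on $\tau$. All statements are for $N$ above a threshold that may depend on $\tau$. Put

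$$m_j=\begin{cases}\log N&\text{if source }j\text{ is folded,}\\ 1&\text{otherwise,}\end{cases}\qquad K_N=\max_{i\ne j}\frac{m_im_j}{\tau_i\tau_j}.$$

### 4.1 General results

**Theorem 1.** *Consider the model (1), and assume the following:*

*(i) Each $Q_j$ is a smooth positive probability density, each $T_j$ is smooth, and the normalizing constants are finite at $\tau_j=1$.*

*(ii) The vectors $\lambda(u)=(\lambda_1(u),\dots,\lambda_n(u))$ affinely span $\mathbb R^{nk}$.*

*(iii) For each $j$, $T_j'$ and $T_j''$ have no common zero, and $T_j'(\pm R)\ne0$.*

*(iv) $n\ge2$, and $\beta$ is an integer larger than $n/2+4$.*

*If some source is folded, let $\tau_*$ be the smallest strength of a folded source. Then*

$$\mathcal R_N^{\rm cl}\asymp(N\tau_*^2)^{-2\beta/(2\beta+n+1)} .$$

*If no source is folded, let $\tau_*=\min_j\tau_j$. Then $\mathcal R_N^{\rm cl}\asymp(N\tau_*^2)^{-2\beta/(2\beta+n)}$.*

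Assumption (ii) is the variability condition of Khemakhem et al. (2020, Theorem 1). Without folds we find the usual rate of nonparametric regression (Stone, 1982). A single fold replaces $n$ by $n+1$.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\mathcal R_N^{\rm lik}\asymp(K_N/N)^{2\beta/(2\beta+n)} .$$

*The estimator of Section 3.2 attains this rate with $h\asymp(K_N/N)^{1/(2\beta+n)}$. The lower bound holds even if the marginal density of $x$ is known exactly.*

Thus folds never change the exponent for the likelihood. One folded source costs a factor $\log N$ in sample size. Two cost $\log^2N$, and further ones add no more logarithms. Unlimited unlabelled data would not improve the rate.

### 4.2 The two Gaussian priors

**Corollary 1.** *Assume (ii) and (iv).*

*(a) For variance-modulated Gaussian sources with fixed strengths, the number of samples needed for root mean squared error $\varepsilon\to0$ has order*

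$$\varepsilon^{-2-(n+1)/\beta}\ \text{ by classification},\qquad\varepsilon^{-2-n/\beta}\log^2(1/\varepsilon)\ \text{ by likelihood}.$$

*(b) For Gaussian sources with modulated mean and variance, ordered so that $\tau_1\le\tau_2\le\cdots\le\tau_n$, it has order*

$$\frac{\varepsilon^{-2-n/\beta}}{\tau_1^2}\ \text{ by classification},\qquad\frac{\varepsilon^{-2-n/\beta}}{\tau_1\tau_2}\ \text{ by likelihood}.$$

This follows by inverting the rates. In (a), the gap is not due to the classifier missing the sign of a source. Our lower bound perturbs only one side of the fold, so it also applies to estimating $|z_j|$. In (b), the likelihood gains an unbounded factor exactly when one source is much more weakly modulated than all the others.

### 4.3 Robustness of the gap

A Sobolev ball allows the roughness of $g$ to concentrate near a fold. A polynomial gap remains when this is excluded.

**Proposition 1.** *Assume (i)–(iv) and that some source is folded. Restrict $\mathcal G$ by requiring $\|g-\mathrm{id}\|_{C^\beta}\le L$. Then*

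$$\mathcal R_N^{\rm cl}\gtrsim_\tau N^{-(2\beta+1)/(2\beta+n+2)} .$$

The upper bound of Theorem 2 still holds on this smaller class. It is polynomially smaller, because $\beta>n/2$.

Exact knowledge of the natural parameters is not needed either.

**Proposition 2.** *Assume (i)–(iv), fix $\tau$, and suppose the normalizing constants are finite in a neighbourhood of $\lambda$. Let $\hat\lambda$ be independent of the sample, with $\mathbb E|\hat\lambda-\lambda|^p=O(N^{-p/2})$ for every $p\ge1$. The estimator of Section 3.2, computed with $\hat\lambda$, has risk $\lesssim_\tau(K_N/N)^{2\beta/(2\beta+n)}$.*

For Gaussian priors, the boundary condition provides such an estimate. On held-out data, the values of $x_j$ at points with label $u$ and $|x_i|>R$, for a fixed $i\ne j$, are exact samples of $z_j$ given $u$. One can fit them by moments within a compact parameter set.

## 5 CONCLUSION

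The marginal density of the data does not identify the sources, yet it changes how fast they can be learned. In the variance of a local estimate, it replaces the square of the weakest label sensitivity by the product of the two weakest. For the non-monotonic statistics used in iVAE identifiability theory, this is worth one dimension in the minimax rate.

Our results concern the information in the two problems. We have not shown that the global maximizer of the likelihood or of the ELBO is rate-optimal. Nor does Theorem 1 say that a particular implementation of TCL is slow at every distribution. Observation noise, unknown sufficient statistics and lower smoothness remain open.

---

# Supplementary Material

## A LEMMAS

### A.1 The information in one observation

By (i), the normalizing constants are bounded above and below uniformly in $\tau$. Hence, on $D$, the functions $q$, $\bar p$ and $p(u\mid\cdot)$ are bounded below and have bounded derivatives of each order, uniformly in $\tau$.

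Put $S(z)=(\tau_jT_j(z_j))_j\in\mathbb R^{nk}$. The law $p(\cdot\mid z)$ belongs to an exponential family on the labels, with natural parameter $S(z)$ and statistic $\lambda(u)$. Let $\bar\lambda(z)$ and $\Sigma(z)$ be the mean and covariance of this statistic. By (ii), the eigenvalues of $\Sigma(z)$ are $\asymp1$ on $D$, and the log-odds are an injective affine function of $S(z)$. Therefore

$$\big|p(\cdot\mid z)-p(\cdot\mid z')\big|\asymp|S(z)-S(z')|\qquad(z,z'\in D).\tag{5}$$

By (iii), the set $F_j$ of folds of source $j$ is finite. Fix $c_0\le\min(1,R)$ such that, for each $j$, the points of $F_j\cup\{\pm R\}$ are at least $10c_0$ apart. Define

$$d_j(y)=\min\{c_0,\operatorname{dist}(y,F_j)\},$$

with $d_j=c_0$ if $F_j$ is empty. Then $|T_j'|\asymp d_j$ on $[-R,R]$. On $\mathbb R^n$, we read $d_j$ as a function of the $j$th coordinate.

**Lemma 1.** *For $v\in\mathcal H$, we have $\mathbb E_qs_v=0$ and*

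$$\mathcal I(v,v)\asymp\sum_j\|\tau_jd_jv_j\|^2+\|\operatorname{div}(\bar pv)\|^2 .$$

*Proof.* The mean vanishes by the divergence theorem. Moreover,

$$s_v(w,u)=\frac{\operatorname{div}(\bar pv)(w)}{\bar p(w)}+y(w)\cdot\big(\lambda(u)-\bar\lambda(w)\big),\qquad y=(\tau_jv_jT_j')_j .$$

Given $w$, the second term has mean zero and variance $y^{\top}\Sigma y\asymp|y|^2$. ∎

### A.2 Local averages

Let $h\to0$, with $2R/h$ an integer. Bandwidths below are rounded up to have this property. Divide $D$ into cells $C=I_1\times\dots\times I_n$ of side $h$.

At most one fold of source $j$ is within $h$ of $I_j$. So the first or the last quarter of $I_j$ is at distance at least $h/4$ from $F_j$. Call that quarter $I_j'$, and put

$$C'=I_1'\times\dots\times I_n',\qquad t_j(C)=\tau_j\inf_{I_j'}d_j\ \ge\ \tau_jh/4 .$$

Summing over intervals according to their distance from the folds gives

$$\sum_C\frac1{t_it_j}\lesssim\frac{h^{-n}m_im_j}{\tau_i\tau_j}\quad(i\ne j),\qquad\sum_C\frac1{t_j^2}\lesssim\begin{cases}h^{-n-1}\tau_j^{-2}&j\text{ folded},\\ h^{-n}\tau_j^{-2}&\text{otherwise}.\end{cases}\tag{6}$$

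Here we used $\log(1/h)\le\log N$, which holds for all our bandwidths.

Let $P_{C,\alpha}$ be the monomials of degree less than $\beta$, in coordinates that rescale $C$ to the unit cube. Choose $\phi_{C,\alpha}\in C_c^\infty(C')$ with $\int\phi_{C,\alpha}P_{C,\alpha'}=\delta_{\alpha\alpha'}$. Since $C'$ has only $2^n$ possible positions in $C$, rescaling fixed choices gives

$$|\phi_{C,\alpha}|\lesssim h^{-n},\qquad|\nabla\phi_{C,\alpha}|\lesssim h^{-n-1}.\tag{7}$$

On $C$, define $\Pi a=\sum_\alpha\big(\int a\,\phi_{C,\alpha}\big)P_{C,\alpha}$, and apply $\Pi$ to vector fields componentwise. This operator reproduces polynomials of degree less than $\beta$, and $\|\Pi a\|_{L^2(C)}\lesssim\|a\|_{L^2(C')}$.

The Bramble–Hilbert lemma says that some such polynomial approximates $a$ in $L^2(C)$ with error $\lesssim h^\beta\|\nabla^\beta a\|_{L^2(C)}$ (Brenner and Scott, 2008, Chapter 4). Together with Lemma 1 and $d_j\ge h/4$ on $C'$, these facts give

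$$\|v-\Pi v\|\lesssim h^\beta\|v\|_{H^\beta},\qquad\|\Pi v\|\lesssim_\tau h^{-1}\mathcal I(v,v)^{1/2}.\tag{8}$$

The next lemma is the source of the gain from the likelihood.

**Lemma 2.** *Fix a cell $C$, a coordinate $j$ and $\phi=\phi_{C,\alpha}$. Put $t=t_j(C)$ and $t'=\min_{i\ne j}t_i(C)$. If $h\le\min(c_0,\tau_j^2)$, then for all $v\in\mathcal H$,*

$$\Big(\int\phi\,v_j\Big)^2\lesssim\frac{h^{-n}}{t\,t'}\,\mathcal I(v,v).$$

*Proof.* The function $\tilde\phi=\phi/\bar p$ also satisfies (7). Suppose $\tilde\phi\,e_j=\psi+\nabla\chi$, where $e_j$ is the $j$th basis vector. Integration by parts gives

$$\int\phi\,v_j=\int\psi\cdot\bar pv-\int\chi\operatorname{div}(\bar pv).$$

By Cauchy–Schwarz and Lemma 1, it suffices to find such a decomposition with

$$\sum_i\Big\|\frac{\psi_i}{\tau_id_i}\Big\|^2+\|\chi\|^2\lesssim\frac{h^{-n}}{tt'} .\tag{9}$$

If $t\ge t'$, take $\chi=0$. The left side of (9) is then $\lesssim h^{-n}/t^2$, which is enough.

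Suppose $t<t'$, and put $\ell=\min(c_0,ht'/t)\ge h$. On one side of $I_j'$, every point $y$ within distance $c_0$ satisfies

$$d_j(y)\ge\min\{c_0,\ t/\tau_j+\operatorname{dist}(y,I_j')\}.\tag{10}$$

Indeed, if a fold lies within $3c_0$ of $I_j'$, take the opposite side. Otherwise either side works. By reflection, assume it is the right side, and let $b$ be the right endpoint of $I_j'$.

Choose a smooth function $0\le\kappa\le1$ that equals $1$ up to $b+\ell/2$, vanishes after $b+\ell$, and has $|\kappa'|\lesssim1/\ell$. Define

$$\chi(w)=\kappa(w_j)\int_{-\infty}^{w_j}\tilde\phi(w_1,\dots,y,\dots,w_n)\,dy,\qquad\psi=\tilde\phi\,e_j-\nabla\chi .$$

These functions are supported in a box of volume $\lesssim h^{n-1}\ell$, on which $w_i\in I_i'$ for every $i\ne j$. We bound the terms of (9) in turn.

First, $|\chi|\lesssim h^{1-n}$, so $\|\chi\|^2\lesssim h^{-n}h\ell\le h^{-n}/(tt')$.

Second, for $i\ne j$ we have $|\psi_i|\lesssim h^{-n}$, and $\tau_id_i\ge t'$ on the box. Thus

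$$\Big\|\frac{\psi_i}{\tau_id_i}\Big\|^2\lesssim h^{-n}\frac{\ell}{h\,t'^2}\le\frac{h^{-n}}{tt'} .$$

Third, $\kappa=1$ on the support of $\tilde\phi$, so only the term containing $\kappa'$ remains in $\psi_j$. Hence $|\psi_j|\lesssim h^{1-n}/\ell$, and $\psi_j$ vanishes unless $w_j\in[b+\ell/2,b+\ell]$. By (10),

$$\Big\|\frac{\psi_j}{\tau_jd_j}\Big\|^2\lesssim h^{-n}\frac{h}{\ell\,\max(t,\tau_j\ell)^2}.$$

If $\ell=ht'/t$, this is $\lesssim h^{-n}/(tt')$. If $\ell=c_0$, it is $\lesssim h^{-n}h/\tau_j^2\le h^{-n}$. This proves (9). ∎

### A.3 The initial estimate

**Lemma 3.** *The elements of $\mathcal G$ are diffeomorphisms that preserve $D$, and $\mathcal G$ is compact in $C^1$. For $g,g_0\in\mathcal G$, the field $v=g\circ g_0^{-1}-\mathrm{id}$ lies in $\mathcal H$ and has $\|v\|_{H^\beta}\lesssim1$. If $S\circ g=S\circ g_0$, then $g=g_0$.*

*Proof.* Each $g$ is a proper local diffeomorphism of $\mathbb R^n$, hence a diffeomorphism. It fixes the complement of $D$, so it preserves $D$. Compactness follows from Sobolev embedding and weak compactness of balls in $H^\beta$.

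Since $\beta-1>n/2$, the space $H^{\beta-1}$ is an algebra and acts boundedly by multiplication on $H^s$ for $0\le s\le\beta-1$. Cramer's rule and the determinant bound show that $(\nabla g_0)^{-1}-I$ is bounded in $H^{\beta-1}$. Starting from a change of variables at $s=0$, the identity

$$\nabla(a\circ g_0^{-1})=\big[\nabla a\,(\nabla g_0)^{-1}\big]\circ g_0^{-1}$$

gives $\|a\circ g_0^{-1}\|_{H^s}\lesssim\|a\|_{H^s}$ for $s=0,\dots,\beta$ by induction. Apply this to $a=g-g_0$.

Finally, suppose $T_j(w_j+v_j(w))=T_j(w_j)$ for all $w$ and $j$. By (iii), the level sets of $T_j$ are discrete. The continuous function $v_j$ is therefore constant on each hyperplane $\{w_j=c\}$. As $n\ge2$, this hyperplane leaves $D$, so the constant is zero. ∎

Put $h_0=N^{-1/(2\beta+n)}$ and $\epsilon=h_0^\beta$. A bounded subset of $H^\beta(D)$ has a sup-norm $\epsilon$-net of log-cardinality $\lesssim\epsilon^{-n/\beta}$ (Birman and Solomjak, 1967). For our choice of $\epsilon$, this bound equals $N\epsilon^2$.

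**Lemma 4.** *Let $g_0$ minimize the cross-entropy over such a net of $\mathcal G$, and put $v=g\circ g_0^{-1}-\mathrm{id}$. For fixed $\tau$, with probability $1-O(N^{-2})$,*

$$\|v\|_{C^1}=o(1),\qquad\big\||v|^2+|\nabla v|^2\big\|=o(h_0^{\beta+1}),\tag{11}$$

*uniformly over $g\in\mathcal G$ and the weights $r$.*

*Proof.* **Step I.** For a candidate $g'$, let

$$\xi=1_D(x)\log\frac{p(u\mid g(x))}{p(u\mid g'(x))}.$$

All candidates agree outside $D$, so $g_0$ minimizes the empirical mean of $\xi$. On $D$, the label probabilities are bounded below and the input density is $\asymp1$. Thus $\xi$ is bounded, and

$$\mathbb E\xi^2\lesssim\mathbb E\xi\asymp\sum_u\|p(u\mid g)-p(u\mid g')\|^2 .$$

By Bernstein's inequality and a union bound, with probability at least $1-e^{-N\epsilon^2}$, every candidate has empirical mean within $\mathbb E\xi/2+C\epsilon^2$ of $\mathbb E\xi$. Some candidate has $\mathbb E\xi\lesssim\epsilon^2$, so $g_0$ does too. By (5) and a change of variables,

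$$\|T_j(w_j+v_j)-T_j(w_j)\|\lesssim_\tau\epsilon\quad\text{for every }j.\tag{12}$$

The compactness and uniqueness in Lemma 3 now imply that $\eta=\|v\|$ tends to zero uniformly.

**Step II.** Since $\|v\|_{H^\beta}\lesssim1$, the Gagliardo–Nirenberg inequalities give

$$\|v\|_{H^1}\lesssim\eta^{1-1/\beta},\qquad\|v\|_\infty\lesssim\eta^{1-n/(2\beta)},\qquad\|v\|_{C^1}\lesssim\eta^{1-(n+2)/(2\beta)}.\tag{13}$$

Taylor expansion in (12) then yields $\|d_jv_j\|\lesssim_\tau\epsilon+\eta^{2-n/(2\beta)}$.

Choose a smooth compactly supported function $\vartheta_j$ that equals $y-c$ near each fold $c$ of source $j$. Then $|\vartheta_j|+|1-\vartheta_j'|\lesssim d_j$. Integrating by parts,

$$\|v_j\|^2=\int(1-\vartheta_j')v_j^2-2\int\vartheta_jv_j\,\partial_jv_j\lesssim\|d_jv_j\|\,\|v\|_{H^1}.$$

Summing over $j$ gives $\eta^{1+1/\beta}\lesssim_\tau\epsilon+\eta^{2-n/(2\beta)}$. The last term has the larger exponent, so it can be absorbed because $\eta\to0$. Hence $\eta\lesssim_\tau h_0^{\beta^2/(\beta+1)}$.

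**Step III.** By (13),

$$\big\||v|^2+|\nabla v|^2\big\|\lesssim\|v\|_{C^1}\|v\|_{H^1}\lesssim_\tau h_0^{\beta(2\beta-2-n/2)/(\beta+1)} .$$

The exponent exceeds $\beta+1$ exactly when $\beta(\beta-4-n/2)>1$. By (iv), $\beta\ge6$ and $\beta-4-n/2\ge1/2$, so this holds. ∎

### A.4 A testing bound

**Lemma 5.** *Let $B_1,\dots,B_J\subset D$ be boxes with disjoint interiors, and let $v^a$ be a vector field supported inside $B_a$. Suppose that $g_\theta=\mathrm{id}+\sum_a\theta_av^a$ lies in $\mathcal G$ for all $\theta\in\{0,1\}^J$, and that*

$$\sum_j\sup_{B_a}(\tau_jd_j)^2\,\|v^a_j\|^2\lesssim1/N\quad\text{for every }a.\tag{14}$$

*Given $N$ samples with $x\sim\bar p$ and $u\sim p(\cdot\mid g_\theta(x))$, every estimator satisfies*

$$\max_\theta\mathbb E\|\hat g-g_\theta\|^2\gtrsim\sum_a\|v^a\|^2 .$$

*Proof.* This is Assouad's argument (Tsybakov, 2009, Chapter 2). The bijection $\mathrm{id}+v^a$ preserves $B_a$. By (5), (14) and the mean value theorem, changing $\theta_a$ changes the law of one observation by squared Hellinger distance $\lesssim1/N$. The Hellinger affinity of the two laws of the whole sample is therefore bounded below. Under the uniform prior on $\theta$, every test of $\theta_a$ then errs with probability $\gtrsim1$.

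Test $\theta_a$ by choosing the alternative nearer to $\hat g$ in $L^2(B_a)$. An error implies a loss of at least $\|v^a\|^2/4$ on $B_a$. Summing over $a$ gives the claim. ∎

## B PROOFS

In the upper bounds, we condition on the first half of the sample and on the event (11). For the second half, $w=g_0(x)$ has density $\asymp1$ on $D$, and $u\sim p(\cdot\mid w+v(w))$.

An estimate $\tilde v$ of $v$ gives the estimate $g_0+\tilde v\circ g_0$ of $g$, with error $\lesssim\|\tilde v-v\|$. Projection onto $\mathcal G$ at most doubles this error and makes the loss bounded. Events of probability $O_\tau(N^{-2})$ can therefore be ignored. All bandwidths used satisfy $h\ge h_0$.

### B.1 Proof of Theorem 1

#### B.1.1 Main steps of the proof

For the lower bound, we hide small perturbations in a layer next to a fold. For the upper bound, we turn each label into a noisy measurement of $v$ and use local regression.

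#### B.1.2 Proof

Put $h=(N\tau_*^2)^{-1/(2\beta+n+1)}$ if some source is folded, and $h=(N\tau_*^2)^{-1/(2\beta+n)}$ otherwise. We must show that $\mathcal R_N^{\rm cl}\asymp h^{2\beta}$.

**Step I: lower bound.** Let $j$ be a source that attains $\tau_*$, chosen among the folded sources if there are any. Fix a nonzero $\varphi\in C_c^\infty((0,1)^n)$. On a cube $x_a+[0,h]^n$, put

$$v^a(x)=A\,\varphi\big((x-x_a)/h\big)\,e_j .$$

In the folded case, take $J\asymp h^{1-n}$ disjoint cubes in the layer $y_0\le x_j\le y_0+h$, where $y_0$ is a fold, and take $A=ch^{\beta-1/2}$. In the unfolded case, take $J\asymp h^{-n}$ cubes and $A=ch^\beta$. In both cases,

$$\|g_\theta-\mathrm{id}\|_{H^\beta}^2\lesssim JA^2h^{n-2\beta}\lesssim c^2,\qquad\|g_\theta-\mathrm{id}\|_{C^1}\lesssim A/h\to0 .$$

So $g_\theta\in\mathcal G$ for a small constant $c$. The weights $r=\bar p/\bar p_{g_\theta}$ tend to $1$ uniformly, and they make the input density equal to $\bar p$.

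The left side of (14) is $\lesssim\tau_*^2h^2A^2h^n$ in the folded case, and $\lesssim\tau_*^2A^2h^n$ otherwise. Both are $\lesssim1/N$. Lemma 5 gives the lower bound $JA^2h^n\asymp h^{2\beta}$.

**Step II: measurements.** Put $b(w,u)=\Sigma(w)^{-1}(\lambda(u)-\bar\lambda(w))$, with blocks $b_j\in\mathbb R^k$. The derivative of the mean $\bar\lambda$ with respect to the natural parameter $S$ is $\Sigma$. Hence

$$\mathbb E[b\mid w]=S(w+v)-S(w)+O(|v|^2).$$

Define

$$Y_j=\frac{T_j'(w_j)\cdot b_j(w,u)}{\tau_j|T_j'(w_j)|^2}.$$

For $w\in C'$, we have $|Y_j|\lesssim1/t_j(C)$ and $\mathbb E[Y_j\mid w]=v_j+O_\tau(|v|^2/h)$.

**Step III: regression.** On each cell $C$, estimate $v_j$ by regressing $Y_j$ on $P=(P_{C,\alpha})_\alpha$, using the observations that fall in $C'$. The coefficient vector of this estimate differs from that of $\Pi v_j$ by $G^{-1}\zeta$, where

$$G=h^{-n}\,\mathbb P\big[1_{C'}PP^{\top}\big],\qquad\zeta=h^{-n}\,\mathbb P\big[1_{C'}P\,(Y_j-\Pi v_j)\big].$$

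The eigenvalues of $\mathbb EG$ are $\asymp1$, and $Nh^n$ grows as a power of $N$. By Bernstein's inequality and a union bound, all the matrices $G^{-1}$ are uniformly bounded with probability $1-O(N^{-2})$. Since $|\Pi v_j|\lesssim1$, Step II gives

$$h^n\,\mathbb E|\zeta|^2\lesssim\int_C|v_j-\Pi v_j|^2+O_\tau\Big(h^{-2}\int_C|v|^4\Big)+\frac1{N\,t_j(C)^2}.$$

Summing over cells and coordinates, and using (8) and (11), the risk is

$$\lesssim h^{2\beta}+\frac1N\sum_j\sum_Ct_j(C)^{-2}.$$

By (6) this is $\lesssim h^{2\beta}$. When some source is folded, the terms of the unfolded sources are of smaller order for fixed $\tau$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Main steps of the proof

We first show that the bias of the scoring step is negligible after averaging. Lemma 2 then bounds the variance of each local average. For the lower bound, we use flows that preserve the marginal density exactly, in boxes whose shapes match the local sensitivities.

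#### B.2.2 Proof

Put $h=(K_N/N)^{1/(2\beta+n)}$, so that $K_N/(Nh^n)=h^{2\beta}$.

**Step I: bias.** Equip $\mathcal H$ with the inner product

$$\mathcal E(a,a')=\mathcal I(a,a')+N^{-2}\langle a,a'\rangle_{H^\beta}.$$

By Sobolev embedding, $a\mapsto\mathbb Ps_a$ is a bounded linear functional. So (4) has a unique solution, characterized by $\mathcal E(\hat v,a)=\mathbb Ps_a$ for all $a\in\mathcal H$.

The pairs $(w_i,u_i)$ have density $q_v$. Taylor expansion gives

$$q_v/q=1+s_v+\varrho,\qquad|\varrho|\lesssim|v|^2+|\nabla v|^2 .\tag{15}$$

Let $\bar v=\mathbb E\hat v$. Since $\mathbb E_qs_a=0$,

$$\mathcal E(\bar v-v,a)=\mathbb E_q[\varrho\,s_a]-N^{-2}\langle v,a\rangle_{H^\beta}.$$

Take $a=\bar v-v$. Cauchy–Schwarz and (11) give

$$\mathcal E(\bar v-v,\bar v-v)^{1/2}\le(\mathbb E_q\varrho^2)^{1/2}+N^{-1}\|v\|_{H^\beta}=o(h_0^{\beta+1}).\tag{16}$$

By both parts of (8),

$$\|\Pi\bar v-v\|\le\|\Pi(\bar v-v)\|+\|\Pi v-v\|\lesssim h^\beta .$$

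**Step II: variance.** Fix $C$, $\alpha$ and $j$, and let $t,t'$ be as in Lemma 2. Let $e\in\mathcal H$ represent the functional $a\mapsto\int\phi_{C,\alpha}a_j$ with respect to $\mathcal E$. Lemma 2 applied to $e$ gives

$$\mathcal E(e,e)^2\lesssim\frac{h^{-n}}{tt'}\,\mathcal E(e,e),$$

and so $\mathcal I(e,e)\le\mathcal E(e,e)\lesssim h^{-n}/(tt')$.

Now $\int\phi_{C,\alpha}\hat v_j=\mathcal E(\hat v,e)=\mathbb Ps_e$, and $q_v\le2q$ by (11). Therefore

$$\operatorname{Var}\Big(\int\phi_{C,\alpha}\hat v_j\Big)\lesssim\frac{\mathcal I(e,e)}N\lesssim\frac1{Nh^n}\sum_{i\ne j}\frac1{t_i(C)\,t_j(C)} .$$

Multiplying by the cell volume $h^n$ and summing with (6), we obtain

$$\mathbb E\|\Pi(\hat v-\bar v)\|^2\lesssim\frac{K_N}{Nh^n}=h^{2\beta}.$$

Together with Step I, this proves the upper bound.

**Step III: boxes for the lower bound.** Renumber the sources so that the pair $(1,2)$ attains $K_N$. For $j=1,2$, define a family of intervals $E_j$, of lengths $\rho_j$, as follows.

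- If source $j$ has a fold $y_j$, use $E_j=y_j+[\rho_j,2\rho_j]$ for all $\rho_j\in\{c_0,c_0/2,c_0/4,\dots\}$ with $\rho_j\ge h^{1/4}$.
- Otherwise use the single interval $E_j=[0,c_0]$, with $\rho_j=c_0$.

There are $\asymp m_j$ intervals. On each, $\tau_jd_j\le2\sigma_j$, where $\sigma_j=\tau_j\rho_j$.

Fix a pair $(E_1,E_2)$, and let $\sigma_-\le\sigma_+$ be $\sigma_1,\sigma_2$ in increasing order. Pack $E_1\times E_2\times[-R,R]^{n-2}$ with boxes whose side lengths are

$$\ell_1=h\sigma_+/\sigma_1,\qquad\ell_2=h\sigma_+/\sigma_2,\qquad\ell_3=\dots=\ell_n=h .$$

For $j=1,2$ we have $h\le\ell_j\le h^{3/4}/\tau_j\le\rho_j$. So the boxes can cover at least a fraction $2^{-n}$ of this region. Each box $B$ has volume $|B|=h^n\sigma_+/\sigma_-$.

**Step IV: flows.** In coordinates that rescale $B$ to the unit cube, consider the field

$$\xi=(\partial_2\varphi,\,-\partial_1\varphi,\,0,\dots,0)/\bar p ,$$

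with $\varphi$ as in B.1. Since $\operatorname{div}(\bar p\,\xi)=0$, its flow preserves the measure $\bar p\,dx$. Run the flow for time $\gamma$, where

$$\gamma=\frac{A}{\max(\ell_1,\ell_2)},\qquad A^2=\frac{c^2}{Nh^n\sigma_1\sigma_2}.$$

We have $\gamma\le A/h\lesssim_\tau h^{\beta-5/4}\to0$. The derivatives of $\xi$ are bounded uniformly over the boxes, so the flow map is $\mathrm{id}+\gamma\xi+O(\gamma^2)$ in $C^\beta$. It moves only the first two coordinates.

In the original coordinates, its displacement $v^B$ is supported inside $B$ and satisfies

$$|v_j^B|\lesssim\gamma\ell_j=\frac{A\sigma_-}{\sigma_j}\ \ (j=1,2),\qquad|\nabla^sv^B|\lesssim Ah^{-s}\ \ (0\le s\le\beta),\qquad\|v^B\|^2\asymp A^2|B| .$$

The left side of (14) is therefore

$$\lesssim A^2\sigma_-^2|B|=A^2h^n\sigma_1\sigma_2=c^2/N .$$

The boxes belonging to one pair $(E_1,E_2)$ contribute

$$\sum_B\|v^B\|^2\asymp A^2\rho_1\rho_2=\frac{c^2}{Nh^n\tau_1\tau_2},$$

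which is the same for every pair. There are $\asymp m_1m_2$ pairs, so the total is $\asymp c^2K_N/(Nh^n)=c^2h^{2\beta}$.

Form $g_\theta$ from these displacements as in Lemma 5. The derivative bounds give $\|g_\theta-\mathrm{id}\|_{H^\beta}^2\lesssim c^2$ and $\|g_\theta-\mathrm{id}\|_{C^1}\to0$. Hence $g_\theta\in\mathcal G$ for a small constant $c$.

Every $g_\theta$ preserves $\bar p\,dx$, so $\bar p_{g_\theta}=\bar p$. The distributions in Lemma 5 thus belong to the model (2), and they all have the same marginal. That lemma gives the lower bound $\gtrsim h^{2\beta}$, whether or not the marginal is known. ∎

### B.3 Proof of Proposition 1

Repeat the folded case of Step I in B.1, with $A=ch^\beta$ and $h=N^{-1/(2\beta+n+2)}$. Both the $C^\beta$ and $H^\beta$ norms of the perturbations are $\lesssim c$. The left side of (14) is $\lesssim A^2h^{n+2}\lesssim1/N$. Lemma 5 gives the lower bound $JA^2h^n\asymp h^{2\beta+1}$. ∎

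### B.4 Proof of Proposition 2

Let $\delta=|\hat\lambda-\lambda|$, and return the identity if the plug-in model is undefined. By Markov's inequality with a high moment, $\delta\le\epsilon$ with probability $1-O(N^{-2})$. Condition on such a value of $\hat\lambda$.

On $D$, the label probabilities of each candidate change by $O(\delta)$. Step I of Lemma 4 therefore still gives (12), and (11) follows.

Lemmas 1 and 2 hold for the plug-in model, with uniform constants. On $D$, the true density $q_v$ is $1+O(\delta)$ times its plug-in version. So the only change in Steps I and II of B.2 is an additional term $O(\delta)$ in the remainder $\varrho$ of (15). Only its values on $D$ matter, since all scores vanish elsewhere. By (16) and (8), the risk increases by

$$\lesssim_\tau\frac{\mathbb E\delta^2}{h^2}\lesssim_\tau\frac1{Nh^2}\le\frac{K_N}{Nh^n},$$

where the last step uses $n\ge2$. ∎

## C REMARKS ON PREVIOUS WORK

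### C.1 Previous work in nonlinear ICA

The model, the variability condition and the empirical comparison with TCL are due to Khemakhem et al. (2020). Their consistency statement concerns infinite data and gives no rate.

The closest finite-sample result we know is that of Lyu and Fu (2022), who bound the failure of separation for the contrastive method. More recently, Jiang (2026) studies the sample complexity of nonlinear ICA, and Bi et al. (2026) that of multi-environment ICA. We know of no earlier result that compares the optimal rates of the two approaches, or that finds a dependence on folds or on products of two modulation strengths.

Measure-preserving transformations are a classical source of non-identifiability (Hyvärinen and Pajunen, 1999), and Buchholz et al. (2022) construct them as flows of divergence-free fields. Our lower bound uses the same kind of flow. What is new there is the choice of shapes and scales. Displacement fields are also used for source recovery by Liu (2026).

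### C.2 Previous work in statistics

Efron (1975) and Ng and Jordan (2001) compare generative and discriminative estimation in parametric models, where both converge at the parametric rate in fixed dimension. When the base measure is unrestricted, logistic regression gives the maximum likelihood estimate of the odds ratios (Prentice and Pyke, 1979). In the present model, the Jacobian determinant ties the base measure of $x$ to the unmixing function, and this is why the two problems differ.

Slower regression rates caused by locally vanishing information are known from degenerate designs (Gaïffas, 2005; Antoniadis et al., 2014). Theorem 1 is an effect of that type. One-step estimation with sample splitting is also standard (Bickel et al., 1993). The main new ingredient is Lemma 2, together with the matching construction in B.2, which determines how much of the lost information conservation of mass restores.
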